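# The Iteration Exponent 1/2 for Semidefinite Optimization Is Optimal for Parallelizable Methods, Unless Every Boolean Circuit Can Be Made Polynomially Shallower

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that, for every fixed $\eta>0$, an arbitrary Boolean circuit with $t$ nodes can be evaluated by a semidefinite optimization (SDO) problem of order $O(t^{2+\eta})$. The problem has small integer data, starts on its central path at the identity matrix, and has to be solved only to duality gap 1. Consequently, a method for SDO with $O(n^{1/2-c}\log\frac n\varepsilon)$ iterations, each of parallel depth $n^{o(1)}$, would give every circuit with $t$ nodes an equivalent circuit of depth $O(t^{1-c})$. The implication is unconditional; the resulting lower bound assumes that no such universal depth reduction exists. We restrict neither the memory of the simulated computation, nor the barrier, direction, neighborhood, step size or number of processors of the method.

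**Keywords:** Semidefinite Optimization, Interior Point Method, Large Update Method, Parallel Complexity, Strict P-Completeness.

**AMS Subject Classification:** 90C22, 90C51, 68Q17

## 1 Introduction

Interior point methods (IPMs) solve an SDO problem of order $n$ in $O(\sqrt n\log\frac n\varepsilon)$ iterations [16]. This bound was first obtained with small updates of the barrier parameter. Large updates perform much better in practice, so it was natural to hope that a suitable search direction would make them better in theory as well.

Peng, Roos and Terlaky [18] lowered the bound for large updates from $O(n\log\frac n\varepsilon)$ to $O(n^{2/3}\log\frac n\varepsilon)$ by strengthening the centering term. They asked whether large update methods can match, or even beat, the best known complexity. Self-regular proximities came within a factor $\log n$ of it [19], and the methods of [1, 15] match it. Smaller bounds are available when there are few constraints, most recently through the barrier of Song and Zhang [23]. For general problems, no parallelizable method with an exponent below $\frac12$ is known to us.

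Our purpose is to show what such a method would imply. Consider the pair

$$
\begin{array}{lll}
\text{(SDO)}&\min\ \mathbf{Tr}(CX),&\mathbf{Tr}(A_iX)=b_i\ \ (1\le i\le m),\quad X\succeq0,\\
\text{(SDD)}&\max\ b^Ty,&\sum_i y_iA_i+S=C,\quad S\succeq0,
\end{array}
$$

with linearly independent symmetric matrices $A_i$ of order $n$. Let $E$ be the identity matrix. We call the pair *normalized* if $C=E$, $\mathbf{Tr}(A_i)=b_i$ for all $i$, and all data are integers of absolute value at most $n$. Then $(X,y,S)=(E,0,E)$ lies on the central path and has duality gap $n$. About $\log n$ halvings of the barrier parameter bring the gap down to 1.

Circuits have fan-in at most two and one output, and their inputs count as nodes. We prove that a circuit with $t$ nodes can be evaluated by solving a normalized problem of order $O(t^{2+\eta})$ to gap 1 (Theorem 3.6). If normalized problems can be solved in depth $O(n^{1/2-c})$ for some $c>0$, the following statement therefore holds (Theorem 4.1).

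> **(DR)** There is a constant $c>0$ such that every circuit with $t$ nodes has an equivalent circuit of depth $O(t^{1-c})$.

If the solver has polynomial size, then so do the shallow circuits. Every computation of a multitape Turing machine would then have a polynomial parallel speedup. Even without a size restriction, the best general depth bound known to us is $O(t/\log t)$, due to Paterson and Valiant [17]. Unless (DR) holds, the exponent $\frac12$ is optimal for all methods whose iterations have depth $n^{o(1)}$.

Earlier lower bounds for IPMs concern particular trajectories. Todd and Ye [25] proved an $\Omega(n^{1/3})$ bound for a class of long-step methods, and the examples of [2, 8] apply to methods that stay near a central path. On the complexity side, linear optimization is P-hard [9]. In the classical reductions, however, an error may double in each layer of the circuit. The factor $\log\frac1\varepsilon$ then absorbs the hardness, and nothing follows about the exponent of $n$. Feige and Kilian [10] control such error growth in refereed games by low-degree extensions. The form of our result follows Condon's strict P-completeness [7], with circuit size and matrix order in place of random-access time and input length.

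Let us indicate the idea. We describe a computation by moment matrices [14] and measure its correctness by a *fingerprint* in the sense of [6]. A fingerprint of dimension about $t$ confuses two states with probability about $1/t$, which is enough for $t$ steps. The difficulty is memory. At this precision a fingerprint of $t$ bits has dimension about $t^2$, and we cannot afford one after every gate. We therefore divide the circuit into a tree of tasks, each of which sees only the data it uses. The main estimate shows that merging the result of a task into the larger memory does not count earlier errors twice.

The fingerprints combine known tools: low-degree extensions [4], small-bias sets [3], derandomized squaring [22], and a simple variant of Ta-Shma's construction [24] in the operator form of [12]. Sum-of-squares methods were applied to Ta-Shma's codes in [13], for decoding. Here we need certificates whose size overhead is only $t^{o(1)}$, and we give full proofs.

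Section 2 develops these certificates. Section 3 constructs and analyzes the SDO problem. Section 4 draws the consequences for the complexity of IPMs, and Section 5 lists some open questions.

We use the following notation. Logarithms have base 2, $|\cdot|$ is the Euclidean norm, $e_y$ is a unit vector and $\mathbf 1$ is the all-one vector. The matrix $J$ is the orthogonal projection onto the multiples of $\mathbf 1$. The bracket $[\,\cdot\,]$ is the indicator of a condition, and $\operatorname{tr}$ is the trace from a finite field of characteristic two to $\mathbb F_2$.

## 2 Technical Results

Our analysis needs norm estimates that remain valid for moment matrices with small index sets. In this section we set up a calculus for such estimates.

Vectors and matrices will be real-valued functions of $u\in\mathbb F_2^w$. A *form* is a linear map $a:\mathbb F_2^w\to\mathbb F_2$. We put

$$\chi_a(u)=(-1)^{a(u)},\qquad \pi_a=\tfrac12(1-\chi_a)=[a(u)=1].$$

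Every vector is a unique linear combination of the products $\chi_ae_y$, and those that occur are its *terms*. Let $\sigma(F)$ be the largest number of terms in a column of the matrix $F$. Clearly $\sigma(F_1F_2)\le\sigma(F_1)\sigma(F_2)$. A *signed permutation* is a permutation matrix whose ones are replaced by characters $\chi_a$.

We say that $F$ has a *$(\kappa,B)$-certificate* on $\Omega\subseteq\mathbb F_2^w$ if

$$\kappa^2E-F^TF=H^TH\qquad\text{for all }u\in\Omega,\tag{1}$$

where each column of $H$ involves at most $B$ distinct forms. The matrix $H$ may be dense.

**Lemma 2.1** *A constant matrix of spectral norm at most $\kappa$ has a $(\kappa,1)$-certificate, and a signed permutation has a $(1,1)$-certificate. If $F_i$ has a $(\kappa_i,B_i)$-certificate on $\Omega$, with $\kappa_i>0$ for $i=1,2$, then on $\Omega$*

1. *$F_1F_2$ has a $(\kappa_1\kappa_2,\ B_1\sigma(F_2)+B_2)$-certificate;*
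2. *$F_1+F_2$ has a $(\kappa_1+\kappa_2,\ B_1+B_2+\sigma(F_1)+\sigma(F_2))$-certificate;*
3. *$F_1\otimes E$ has a $(\kappa,B_1+1)$-certificate for every $\kappa\ge\kappa_1$.*

**Proof:** The first sentence and item 3 are immediate. For the product, stack $\kappa_1H_2$ and $H_1F_2$. For the sum, put $r=\kappa_2/\kappa_1$ and stack $\sqrt{1+r}\,H_1$, $\sqrt{1+1/r}\,H_2$ and $\sqrt r\,F_1-F_2/\sqrt r$. □

Let $\mathcal A$ be a set of forms containing 0. A *moment matrix* on $\mathcal A$ is a positive semidefinite matrix $(X_{aa'})_{a,a'\in\mathcal A}$ with unit diagonal, in which $X_{aa'}$ depends only on $a+a'$. It defines a linear functional by $\Lambda(\chi_{a+a'})=X_{aa'}$. For vectors of length $N$ whose forms lie in $\mathcal A$, we put

$$\langle\xi,\xi'\rangle=\tfrac1N\Lambda(\xi^T\xi'),\qquad\|\xi\|=\langle\xi,\xi\rangle^{1/2}.$$

This bilinear form is positive semidefinite, so the triangle and Cauchy–Schwarz inequalities hold. Since it depends only on the function $\xi^T\xi'$, we have $\langle\xi,F\xi'\rangle=\langle F^T\xi,\xi'\rangle$ for square $F$ whenever both sides are defined.

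An estimate has *cost* $B$ if there is a list of at most $B$ forms such that the estimate holds for every moment matrix whose index set contains the list. The list includes the forms of all vectors that appear. When estimates are combined, their costs add.

**Lemma 2.2** *Let the square matrix $F$ have a $(\kappa,B)$-certificate on $\Omega$. Let $\xi$ have $T$ terms and vanish outside $\Omega$. Then $\|F\xi\|\le\kappa\|\xi\|$, at cost $T(1+\sigma(F)+B)$.*

**Proof:** By (1), $\kappa^2|\xi|^2-|F\xi|^2=|H\xi|^2$ for every $u$. Apply $\Lambda$. □

We also need a family of expanders from [3]. Let $Q$ be a power of two. Let $G$ be the mean of the $Q^2$ permutation matrices that translate $\mathbb F_2^r$ by the vectors $(\operatorname{tr}(\beta\alpha^i))_{0\le i<r}$, with $\alpha,\beta\in\mathbb F_Q$. The eigenvalue of $G$ at a nonzero frequency $(a_i)$ is the fraction of $\alpha$ with $\sum_i a_i\alpha^i=0$. Hence

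$$G-J\ \text{ has spectral norm at most }\ r/Q.\tag{2}$$

The main result of this section turns a weak contraction into a mean of $D$ signed permutations whose norm is almost $D^{-1/2}$. From now on $p\ge3$ is a fixed integer, on which implied constants may depend.

**Proposition 2.3** *Let $q$ be a sufficiently large power of two, and put*

$$D=q^{4p},\qquad\kappa=q^{4-2p}.$$

*Let $(U_g)$ be a family of $q^5$ signed permutations whose mean $W$ is symmetric. Then there is a symmetric matrix $M$ with the following properties.*

*(a) $M$ is the mean of $D$ signed permutations of the form $\sum_{y\in Y}V_y\otimes e_{y+y_0}e_y^T$. Here $Y$ is a binary vector space with $2^{O(\log^2q)}$ elements, and each $V_y$ is a word of length $q^{O(1)}$ in the $U_g$ and $U_g^T$. The space, the shifts $y_0$ and the words depend only on $p$ and $q$.*

*(b) If $W$ has a $(1-q^{-8},q^{O(1)})$-certificate on $\Omega$, then $M$ has a $(\kappa,2^{O(\log^3q)})$-certificate on $\Omega$.*

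**Proof:** We first reduce the norm to $1/q$. Consider a family indexed by $\mathbb F_2^r$, $r\le q$, with mean $W$. Take $G$ as in (2) with $Q=q^{11}$. Form the new family $U_{g+g'}U_g$, where $g'$ runs through the $q^{22}$ translation vectors. Put $\mathbf U=\sum_gU_g\otimes e_ge_g^T$ and $\iota=E\otimes2^{-r/2}\mathbf 1$, and let $G$ and $J$ act on the second tensor factor. The new mean is

$$W'=\iota^T\mathbf UG\mathbf U\iota=W^2+\iota^T\mathbf U(G-J)\mathbf U\iota .$$

Every factor has $\sigma\le2^{O(r)}$. If $W$ and $W^T$ have $(\nu,B)$-certificates, then by Lemma 2.1 both $W'$ and $W'^T$ have $(\nu^2+q^{-10},\,B\,2^{O(r)})$-certificates.

Start from $\nu=1-q^{-8}$. While $\nu\ge\frac12$, each step multiplies $1-\nu$ by at least $1.4$. While $\frac1q\le\nu\le\frac12$, each step multiplies $\nu$ by at most $0.6$. After $O(\log q)$ steps we thus have $r=O(\log^2q)$, and the mean and its transpose have $(1/q,2^{O(\log^3q)})$-certificates. We denote this last family and its mean again by $(U_g)$ and $W$.

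Now let $Y=(\mathbb F_2^r)^p$ and $\mathbf U_i=\sum_{y\in Y}U_{y_i}\otimes e_ye_y^T$. Take $G$ on $Y$ with $Q=q$, and define

$$F=G\mathbf U_p\,G\mathbf U_{p-1}\cdots G\mathbf U_1,\qquad M=F^TF.$$

Property (a) is clear. For $1\le i<j\le p$ we have

$$J\,\mathbf U_jG\mathbf U_{j-1}\cdots G\mathbf U_{i+1}\,J=W^{j-i}\otimes J.\tag{3}$$

Indeed, once the translations in the factors $G$ are fixed, the indices of the $j-i$ matrices $U_g$ are translates of different components of a uniform $y\in Y$. They are therefore independent and uniform.

Write each of the $p$ factors $G$ in $F$ as $J+(G-J)$, and group the products by the first and the last position at which $J$ is chosen. This gives at most $p^2$ summands. One of them has $p$ factors $G-J$. By (3), each of the others has a total of $p-1$ factors equal to $G-J$ or $W\otimes E$. With $\lambda=rp/q$, Lemma 2.1 gives $F$ a $(p^2\lambda^{p-1},2^{O(\log^3q)})$-certificate, and the transposed expansion does the same for $F^T$. Since $p^2\lambda^{p-1}\le q^{2-p}$ for large $q$, property (b) follows. □

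## 3 A Semidefinite Problem That Evaluates a Circuit

This section has four parts. We divide the circuit into tasks, introduce the fingerprints, estimate the error made by one task, and assemble the SDO problem.

Let the circuit have $t$ nodes, with $t$ large. We treat its inputs $x_i$ as constant gates. Put

$$h=2^{\lceil(\log t)^{1/4}\rceil},\qquad K=\lceil\log t/\log h\rceil,$$

and let $q$ be the least power of two with $q\ge h\log t$. Then

$$Kh<q-1,\qquad q^K=t^{1+o(1)},\qquad 8^K=t^{o(1)},\qquad2^{O(\log^3q)}=t^{o(1)}.\tag{4}$$

Take $D$ and $\kappa$ from Proposition 2.3, and let $\ell$ be the least integer with $\kappa^{2\ell}\le t^{-1-1/p}$. Since $D=\kappa^{-2p/(p-2)}$,

$$\ell=O(\log t),\qquad D^\ell\le t^{1+\frac3{p-2}+o(1)}.\tag{5}$$

### 3.1 The tree of tasks

Fix $\mathbb H\subset\mathbb F_q$ with $h$ elements. A *block of level $k$* is an array of bits indexed by $\mathbb H^k$. Fixing the last index cuts it into $h$ *slices*, which are blocks of level $k-1$.

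A *task of level $k$* has at most two input blocks and one output block, all of level $k$, and a circuit with at most $h^k$ gates. Each output bit is an input bit, a gate value or zero. The halving argument below is in the spirit of [20].

**Lemma 3.1** *A task of level $k\ge1$ can be carried out by a sequence of $O(h\log h)$ tasks of level $k-1$. Each of them reads distinct blocks among the slices of the inputs and the outputs of its predecessors. The slices of the output are produced by $h$ different members of the sequence. The arrangement depends only on the wiring, and each gate is assigned to exactly one member.*

**Proof:** Put $T=h^{k-1}$. Pad the circuit to $hT$ gates, and append $hT$ gates that copy the output bits. Cut the gates, in topological order, into $2h$ groups of $T$.

Suppose that at most $r'T$ positions are marked in $r$ blocks. They can be gathered into at most $r'$ blocks by $2r$ tasks without gates. To do so, keep a partly filled buffer block, and combine it with each of the $r$ blocks in turn. Each combination produces a new buffer and at most one full block.

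Let $j$ be a power of two. We evaluate $j$ consecutive groups recursively, given at most $2j$ blocks that hold all earlier values used in these groups. For $j=1$ this is a single task. For $j>1$, gather the at most $jT$ earlier values used by the first half, and evaluate that half. Then gather the values used by the second half from the given blocks and the $j/2$ new ones, and evaluate it. The number of tasks satisfies $L(j)\le2L(j/2)+9j$. Taking $j=2h$ proves the lemma. □

We regard the whole circuit as a task of level $K$ with no input blocks, whose output block contains the output bit. Repeated use of Lemma 3.1 gives a tree, whose leaves compute one bit from at most two bits.

The *registers* of a task of level $k\ge1$ are the slices of its inputs and the outputs of its children. They are blocks of level $k-1$, and there are at most $q$ of them. In particular, the tree has at most $q^{K-k}$ tasks of level $k$. Each task of positive level receives its own vector $u$, consisting of all bits of its registers, and its own moment matrix. The bits of $u$ are free variables and need not obey the gates.

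### 3.2 Fingerprints and their magnitude

Fix a task of level $k\ge1$. We write $z=(z_0,z',z_k)\in\mathbb F_q^{k+1}$, where $z'=(z_1,\dots,z_{k-1})$. For a register $v_i$, let $\hat v_i(z')$ be the polynomial of degree less than $h$ in each variable that agrees with $v_i$ on $\mathbb H^{k-1}$. The *basic forms* of $v_i$ are

$$u\mapsto\operatorname{tr}(\alpha\hat v_i(c)),\qquad\alpha\in\mathbb F_q,\quad c\in\mathbb F_q^{k-1}.$$

Every single bit of $v_i$ is a basic form. A *code* is an expression

$$P(z)=\sum_{i\in\mathcal R}g_i(z_0,z_k)\,\hat v_i(z'),$$

where the functions $g_i:\mathbb F_q^2\to\mathbb F_q$ are linearly independent. We call $\mathcal R$ the *scope* of $P$, and set $g_i=0$ outside it. We write $P'\le P$ if the scope of $P'$ is contained in that of $P$. The zero code has empty scope.

For $0\le i<q$ and $\beta\in\mathbb F_q$, let $Z_{i,\beta}$ be the permutation matrix that adds $\beta$ to $z_i$. For $i>k$ it is the identity. We apply Proposition 2.3 to the $q^5$ signed permutations

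$$Z_{i,\beta}\ \operatorname{diag}\big(\chi_{\operatorname{tr}(\alpha P(z))}\big)_z\ Z_{i',\beta'}.\tag{6}$$

Their mean is $W=G_0TG_0$, where $G_0$ is the mean of the $Z_{i,\beta}$ and $T=\operatorname{diag}([P(z)=0])$. Call the resulting matrix $M_P$. Its order is $N=q^kt^{o(1)}$, and $M_0\mathbf 1=\mathbf 1$. The *fingerprint* of $P$ is

$$f_P=M_P^\ell\mathbf 1 .$$

It has at most $ND^\ell$ terms. As a mean of $D$ signed permutations, $M_P$ has a $(1,t^{o(1)})$-certificate on the whole cube. Thus $\|M_P\xi\|\le\|\xi\|$, at cost $t^{o(1)}$ per term of $\xi$.

**Lemma 3.2** *Let $a$ be a basic form of a register in the scope of $P$. Then $M_P$ has a $(\kappa,t^{o(1)})$-certificate on $\Omega=\{u:a(u)=1\}$.*

**Proof:** Let $a=\operatorname{tr}(\alpha\hat v_i(c))$. By linear independence there is a function $\theta$ with

$$\hat v_i(z')=\sum_{y,y'\in\mathbb F_q}\theta(y,y')P(y,z',y').$$

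By (4), the restriction of $\hat v_i$ to a line has degree less than $q-1$, so its values sum to zero. Hence $\hat v_i(c)=\sum_{\lambda\ne0}\hat v_i(c+\lambda(z'-c))$ for every $z'$. Enumerate as $\psi_1,\dots,\psi_Q$, with $Q=q^2(q-1)$, the bijections

$$z\mapsto\big(z_0+y,\ c+\lambda(z'-c),\ z_k+y'\big),\qquad y,y'\in\mathbb F_q,\quad\lambda\ne0 .$$

For suitable $\alpha_j(z)\in\mathbb F_q$ and every $z$, we obtain $a=\sum_ja_{j,z}$, where $a_{j,z}=\operatorname{tr}(\alpha_j(z)P(\psi_jz))$.

Put $\Sigma_j=\operatorname{diag}(\chi_{a_{j,z}})_z$, $\Theta_j=\Sigma_1\cdots\Sigma_{j-1}$ and $\Pi_j=\frac12(E-\Sigma_j)$. On $\Omega$ we have $\Sigma_1\cdots\Sigma_Q=-E$, and so $\sum_j\Theta_j\Pi_j=E$. Define $R_j$ by $(R_j\phi)_z=\phi_{\psi_jz}$. Since $P(\psi_jz)=0$ forces $a_{j,z}(u)=0$, we have $\Pi_jR_jT=0$. Therefore, on $\Omega$, every vector $\phi$ satisfies

$$\phi=\sum_{j=1}^Q\Theta_j\Pi_j\big((E-R_j)\phi+R_j(E-T)\phi\big).$$

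Take $\phi=G_0\xi$ for an arbitrary real vector $\xi$. On the complement of $\mathbf 1$, the eigenvalues of $G_0$ lie in $[0,1-1/q]$. It follows that

$$|(E-R_j)\phi|^2\le4|(E-J)\xi|^2\le4q(|\xi|^2-|\phi|^2).$$

Consequently,

$$
\begin{aligned}
|T\phi|^2\le|\phi|^2&\le2Q\sum_j\big(|(E-R_j)\phi|^2+|(E-T)\phi|^2\big)\\
&\le8qQ^2\big(|\xi|^2-|T\phi|^2\big).
\end{aligned}
$$

Since $8qQ^2+1\le8q^7$, we get $|W\xi|^2\le|T\phi|^2\le(1-q^{-8})^2|\xi|^2$.

Each inequality used here is of one of three types:

- an inequality between constant quadratic forms, applied to $\xi$ or $T\phi$;
- the omission of one of the projections $T$, $E-T$ or $\Pi_j$;
- the inequality given by $r\sum_{i\le r}|\phi_i|^2-|\sum_{i\le r}\phi_i|^2=\sum_{i<j}|\phi_i-\phi_j|^2$.

In each case the difference of the two sides is a sum of $q^{O(1)}$ squares $|H_0F\xi|^2$, with $H_0$ constant and $\sigma(F)=q^{O(1)}$. A column of $H_0F$ involves at most $\sigma(F)$ forms. Thus $W$ has a $(1-q^{-8},q^{O(1)})$-certificate on $\Omega$, and Proposition 2.3 applies. □

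The next lemma contains the property of the matrices $M_P$ on which the merging argument rests.

**Lemma 3.3** *There is a number $\tau=q^{O(1)}\sqrt N\kappa^\ell$ with the following property. Let $\mathcal R$ be a set of registers, and let $F$ be a product of $\ell$ matrices $M_{R}$ whose codes $R$ all contain $\mathcal R$ in their scope. Let the codes $P$ and $P'$ have the same coefficients outside $\mathcal R$. Then, at cost $ND^\ell t^{o(1)}$,*

$$\|F(M_P-M_{P'})\mathbf 1\|\le\tau,\qquad\|(M_P-M_{P'})F\mathbf 1\|\le\tau.$$

**Proof:** By Proposition 2.3(a), $M_P$ and $M_{P'}$ are means of signed permutations with the same underlying permutations. Let $\chi_{a'}$ and $\chi_{a''}$ be corresponding entries. Then $a'+a''$ is a sum of $q^{O(1)}$ forms $\operatorname{tr}(\alpha(P-P')(z))$, and hence of $q^{O(1)}$ basic forms of registers in $\mathcal R$. Adding these forms one at a time, and using $\chi_{a'}-\chi_{a'+a}=2\chi_{a'}\pi_a$, we obtain

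$$M_P-M_{P'}=\sum_\nu\gamma_\nu\,\pi_{a_\nu}\chi_{a'_\nu}\,e_{x_\nu}e_{y_\nu}^T .\tag{7}$$

Here each $a_\nu$ is a basic form of a register in $\mathcal R$. Every row receives $q^{O(1)}$ summands, of total weight $\sum|\gamma_\nu|=q^{O(1)}$.

Let $\xi=\pi_{a_\nu}\chi_{a'_\nu}e_y$ for some $y$. Then $\|\xi\|\le N^{-1/2}$. This vector and its successive images under the factors of $F$ vanish outside $\{a_\nu=1\}$, and each has at most $2D^\ell$ terms. The factors are symmetric, so the same applies to $F^T$. Lemmas 2.2 and 3.2 give, at cost $D^\ell t^{o(1)}$,

$$\|F\xi\|\le\kappa^\ell N^{-1/2},\qquad\|F^T\xi\|\le\kappa^\ell N^{-1/2}.\tag{8}$$

Summing the first estimate over (7), with $y=x_\nu$, proves the first claim.

For the second claim, take $y=y_\nu$. The $\nu$-th summand contributes $\gamma_\nu\mathbf 1^TF^T\xi$ to entry $x_\nu$ of $(M_P-M_{P'})F\mathbf 1$. By (8) and the Cauchy–Schwarz inequality, the scalar function $\mathbf 1^TF^T\xi$ has seminorm at most $N\|F^T\xi\|\le\sqrt N\kappa^\ell$. Hence every entry has seminorm at most $q^{O(1)}\sqrt N\kappa^\ell$, and so has the vector.

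Since (7) has $Nq^{O(1)}$ summands, the total cost is as stated. □

### 3.3 Estimate of the error after a task

We put $\rho=4\ell\tau$, so that at level $k$

$$\rho^2=q^k\kappa^{2\ell}t^{o(1)}.\tag{9}$$

Part (i) of the next lemma says that the error caused by a new register can be measured in a smaller scope. Part (ii) says that successive errors are almost orthogonal, so that their squares add. This resembles the quantum union bound [11].

**Lemma 3.4** *Each of the following estimates holds at cost $ND^\ell t^{o(1)}$.*

*(i) Let $I\le P$. Let the codes $I^+$ and $P^+$ be obtained from $I$ and $P$ by adding a term for one and the same register outside the scope of $P$. Then*

$$\|f_P-f_{P^+}\|\le\|f_I-f_{I^+}\|+\rho.$$

*(ii) Let $I\le P$, $P\le R$ and $P\le R'$. Put $d=f_I-f_P$ and $d'=f_R-f_{R'}$. Then*

$$|\langle d,d'\rangle|\le\rho\,(\|d\|+\|d'\|+\rho).$$

*(iii) If $I\le P\le R$, then $\|f_I-f_P\|\le\|f_I-f_R\|+3\rho$.*

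**Proof:** For $I\le P$ we connect $f_I$ with $f_P$ by the vectors $\zeta_j=M_P^jM_I^{\ell-j}\mathbf 1$, $0\le j\le\ell$. Lemma 3.3, applied to the scope of $I$, gives for $j<\ell$

$$\|M_P\zeta_j-\zeta_{j+1}\|=\|M_P^{j+1}M_I^{\ell-j-1}(M_I-M_0)\mathbf 1\|\le\tau.\tag{10}$$

For $P\le R$ we have $(M_P-E)f_R=(M_P-M_R)M_R^\ell\mathbf 1+M_R^\ell(M_R-M_0)\mathbf 1$. Lemma 3.3, applied to the scope of $R$, gives

$$\|(M_P-E)f_R\|\le2\tau,\qquad\|(M_R-E)f_R\|\le\tau.\tag{11}$$

(i) Let $\zeta_j^+$ be the corresponding vectors for $I^+\le P^+$. Every code in $\zeta_j^+$ has the new register in its scope, and $P$ and $P^+$ differ only in that register. Hence $\|(M_P-M_{P^+})\zeta_j^+\|\le\tau$ by Lemma 3.3. Together with (10), this yields

$$\|\zeta_{j+1}-\zeta_{j+1}^+\|\le\|M_P(\zeta_j-\zeta_j^+)\|+3\tau\le\|\zeta_j-\zeta_j^+\|+3\tau.$$

Summation over $j$ proves (i).

(ii) Put $d_j=\zeta_j-f_P$, so that $d_0=d$ and $d_\ell=0$. By (10) and (11), $\|d_{j+1}-M_Pd_j\|\le2\tau$, and therefore $\|d_j\|\le\|d\|+2\ell\tau$. Since $M_P$ is symmetric,

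$$\langle d,d'\rangle=\sum_{j<\ell}\Big(\langle d_j,(E-M_P)d'\rangle+\langle M_Pd_j-d_{j+1},d'\rangle\Big).$$

By (11), $\|(E-M_P)d'\|\le4\tau$. The absolute value of the sum is thus at most $4\ell\tau(\|d\|+2\ell\tau)+2\ell\tau\|d'\|$, which proves (ii).

(iii) Apply (ii) with $d'=f_P-f_R$. We get

$$\|d+d'\|^2\ge(\|d\|-\rho)^2+(\|d'\|-\rho)^2-4\rho^2,$$

and (iii) follows.

We have used Lemma 3.3 and the contraction property of $M_P$ only $O(\ell)$ times, on vectors with $O(ND^{\ell+1})$ terms. This gives the stated cost. □

We now define the error of a task. Enumerate $\mathbb F_q$ as $\omega_1,\dots,\omega_q$. Let a task $\mathsf v$ of level $k\ge0$ have input blocks $V_1,V_2$, as far as present, and output block $V_3$. Put

$$I_{\mathsf v}=\sum_{j\le2}[z_0=\omega_j]\,\hat V_j(z_1,\dots,z_k),\qquad I_{\mathsf v}^+=I_{\mathsf v}+[z_0=\omega_3]\,\hat V_3(z_1,\dots,z_k).$$

These are codes of the parent of $\mathsf v$, where the $V_j$ are registers. For $k\ge1$ they are also codes of $\mathsf v$ itself. Indeed, $\hat V_j$ is a combination of the extensions of its slices, with the Lagrange polynomials of $\mathbb H$ in $z_k$ as coefficients.

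The two codes do not depend on $z_{k+1}$. By (6) and Proposition 2.3(a), their fingerprints in the parent are their fingerprints in $\mathsf v$, with every entry repeated $q$ times. Let $\mathcal B_{\mathsf v}$ be the set of forms, in the bits of the blocks $V_j$, that occur in these two fingerprints. For every task $\mathsf v$ other than the root and the leaves we impose the following condition.

> **Linking condition.** The moment matrices of $\mathsf v$ and of its parent both contain $\mathcal B_{\mathsf v}$ in their index sets, and they have the same principal submatrix on it.

The *error* of $\mathsf v$ is

$$\delta_{\mathsf v}=\|f_{I_{\mathsf v}}-f_{I^+_{\mathsf v}}\|.$$

By the linking condition, it has the same value in $\mathsf v$ and in its parent. For a leaf it is measured in the parent.

**Lemma 3.5** *Let $\mathsf v$ be a task of level $k\ge1$ with children $\mathsf c_1,\dots,\mathsf c_L$. Under the linking condition, and at cost $q^kD^\ell t^{o(1)}$,*

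$$\delta_{\mathsf v}^2\le8\sum_{j=1}^L\delta_{\mathsf c_j}^2+84q^3\rho^2.$$

**Proof:** Number the registers of $\mathsf v$. Let $P_j=\sum_i[z_0=\omega_i]\hat v_i$, where the sum runs over the input slices and the outputs of the first $j$ children. Put $s_j=\|f_{P_{j-1}}-f_{P_j}\|$. Since $I_{\mathsf c_j}\le P_{j-1}$, Lemma 3.4(i) gives $s_j\le\delta_{\mathsf c_j}+\rho$. By Lemma 3.4(ii) and $L\le q$,

$$
\begin{aligned}
\|f_{P_0}-f_{P_L}\|^2&\le\sum_js_j^2+2L\rho\sum_js_j+L^2\rho^2\\
&\le2\sum_js_j^2+2L^3\rho^2\ \le\ 4\sum_j\delta_{\mathsf c_j}^2+6q^3\rho^2.
\end{aligned}
$$

The codes $I_{\mathsf v}$ and $P_0$ have the same scope. Lemma 3.4(iii), applied to $I_{\mathsf v}\le P_0\le I_{\mathsf v}$, gives $\|f_{I_{\mathsf v}}-f_{P_0}\|\le3\rho$. Applied to $I_{\mathsf v}\le I^+_{\mathsf v}\le P_L$, it gives

$$\delta_{\mathsf v}\le\|f_{I_{\mathsf v}}-f_{P_L}\|+3\rho\le\|f_{P_0}-f_{P_L}\|+6\rho.$$

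Squaring proves the inequality. Lemma 3.4 was used $O(q^2)$ times, which gives the cost. □

### 3.4 The problem and its size

We can now prove the main theorem.

**Theorem 3.6** *Fix $\eta>0$. From a Boolean circuit $\Gamma$ with $t\ge t_0(\eta)$ nodes, one can construct in polynomial time an integer $n_0$ and a family of normalized SDO problems of order $n\le t^{2+\eta}$, one for each input $x$, with the following properties.*

1. *If $\Gamma(x)=1$, then the optimal value is $n_0$.*
2. *If $\Gamma(x)=0$, then the optimal value is at least $n_0+4$.*
3. *The input affects only the signs of some entries of one constraint matrix, and each entry depends on at most one input bit.*

**Proof:** Choose $p$ with $3/(p-2)<\eta$.

*Index sets.* Each task of level $k\ge1$ gets an index set consisting of the zero form and the forms needed for Lemma 3.5 and the linking condition. At level 1 we add, for each leaf, all forms in its at most three bits. At the root $\mathsf r$, let $a$ be the form that reads the output bit. There we add the forms needed for

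$$\|\pi_a(\mathbf 1-f_{I^+_{\mathsf r}})\|\le\|\mathbf 1-f_{I^+_{\mathsf r}}\|,\qquad\|\pi_af_{I^+_{\mathsf r}}\|\le\kappa^\ell.\tag{12}$$

The first inequality holds because $1-\pi_a^2=(1-\pi_a)^2$. The second follows from Lemmas 2.2 and 3.2.

Each index set of level $k$ has at most $q^kD^\ell t^{o(1)}$ elements. By (4) and (5), their total size satisfies

$$n_0\le\sum_{k=1}^Kq^{K-k}q^kD^\ell t^{o(1)}\le t^{2+\frac3{p-2}+o(1)}.$$

The proofs above list these forms explicitly, in time polynomial in $t$, if cancellations between terms are ignored. The lists depend only on the wiring of $\Gamma$.

*The problem.* The matrix $X$ has one diagonal block for each index set. We require these blocks to be moment matrices that satisfy the linking condition. Thus $n_0$ diagonal entries equal 1, and certain off-diagonal entries are equal to each other. Redundant equations are deleted. Let $\Lambda_{\mathsf v}$ be the functional of task $\mathsf v$, and define

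$$V=\sum_{\text{leaves }\mathsf c}\Lambda_{\mathrm{parent}(\mathsf c)}\big([\text{the bits of }\mathsf c\text{ violate its rule}]\big),\qquad\Phi=V+1-\Lambda_{\mathsf r}(\pi_a).$$

An indicator is its own square, so $V\ge0$ and $\Lambda_{\mathsf r}(\pi_a)\le1$. At $X=E$, each indicator in $\Phi$ has value $\frac12$.

Put $n_1=8^{K+2}\Phi(E)$, which is an integer of size at most $t^{1+o(1)}$. We add $n_1$ rows and columns to $X$, and require the sum of the new diagonal entries to equal $8^{K+2}\Phi(X)$. The objective is

$$\mathbf{Tr}(X)=n_0+8^{K+2}\Phi(X).\tag{13}$$

Then $X=E$ is feasible, and $n=n_0+n_1\le t^{2+\eta}$ for large $t$.

The violation indicator of a leaf with output bit $o$ and rule $o=g$ is $\frac12(1-\chi_o(-1)^g)$. Its coefficients are multiples of $\frac14$, and different leaves use different nonzero forms. Hence the data are integers of absolute value at most $n$, and the problem is normalized. The input bit $x_i$ occurs only in the rule $o=x_i$ of one leaf. This proves item 3.

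*The case $\Gamma(x)=1$.* Let $u^*_{\mathsf v}$ be the true contents of the registers of task $\mathsf v$. The rank-one blocks $(\chi_{a'+a''}(u^*_{\mathsf v}))_{a',a''}$, with zeros elsewhere, form a feasible matrix with $\Phi=0$. Since $\Phi\ge0$ on the feasible set, item 1 follows from (13).

*The case $\Gamma(x)=0$.* Let $X$ be feasible. In every task we substitute $u+u_{\mathsf v}^*$ for $u$. This conjugates each block by a diagonal sign matrix, and it preserves the moment and linking conditions. We apply our estimates to the new blocks. Now a bit equal to 0 is correct and a bit equal to 1 is wrong. The function $\pi_a$ is unchanged, because the true output is 0.

For a leaf $\mathsf c$ we claim that, pointwise,

$$\tfrac1N|f_{I_{\mathsf c}}-f_{I^+_{\mathsf c}}|^2\le4\kappa^{2\ell}+4\,[\text{inputs correct, output wrong}].\tag{14}$$

If the output is correct, the two codes coincide. If an input is wrong, both fingerprints have length at most $\kappa^\ell\sqrt N$ by Lemma 3.2. In the remaining case both have length at most $\sqrt N$. This proves (14).

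The event in (14) violates the rule of $\mathsf c$. Moreover, every nonnegative function of the bits of $\mathsf c$ is the square of a function of those bits. We may therefore apply the functional of the parent to (14). Summing over the leaves gives $\sum_{\mathsf c}\delta_{\mathsf c}^2\le4V+4q^K\kappa^{2\ell}$.

We now apply Lemma 3.5 level by level. By (4), (9) and the choice of $\ell$,

$$\delta_{\mathsf r}^2\le8^K\Big(4V+\sum_{k=0}^Kq^{K-k}q^k\kappa^{2\ell}t^{o(1)}\Big)\le4\cdot8^KV+t^{-1/p+o(1)}.$$

The root has no input blocks, so $f_{I_{\mathsf r}}=\mathbf 1$. Hence (12) gives $\Lambda_{\mathsf r}(\pi_a)^{1/2}=\|\pi_a\mathbf 1\|\le\delta_{\mathsf r}+\kappa^\ell$. For large $t$ it follows that $\Lambda_{\mathsf r}(\pi_a)\le8^{K+1}V+\frac12$. Therefore

$$8^{K+1}\Phi\ge8^{K+1}V+1-\Lambda_{\mathsf r}(\pi_a)\ge\tfrac12 .$$

By (13), $\mathbf{Tr}(X)\ge n_0+4$. This proves item 2. □

## 4 Consequences for the Complexity of Interior Point Methods

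We say that a circuit *solves* the normalized problems of order $n$ if, given the data of such a problem, it returns an integer within distance 1 of the optimal value. A feasible primal-dual pair with gap at most 1 provides such an integer, namely $\lfloor\mathbf{Tr}(X)\rfloor$.

**Theorem 4.1** *Let $0<c<\frac12$ and $c'<2c$. Suppose that the normalized problems of order $n$ are solved by circuits of depth $O(n^{1/2-c})$, of arbitrary size. Then every circuit with $t$ nodes has an equivalent circuit of depth $O(t^{1-c'})$, so (DR) holds.*

*If the solving circuits have polynomial size, then so do the equivalent circuits. In that case every language decided by a multitape Turing machine in time $T$, where $T$ is at least the input length, has circuits of size $T^{O(1)}$ and depth $O(T^{1-c'})$.*

**Proof:** Choose $\eta>0$ with $(2+\eta)(\frac12-c)<1-c'$, and apply Theorem 3.6. Each bit of the data is a constant, an input bit or the negation of an input bit. Feed these bits to the solver and compare its answer with $n_0+2$. The comparison has depth $O(\log n)$, and its result determines $\Gamma(x)$. The total depth is $O(t^{(2+\eta)(1/2-c)})$.

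For the last statement we use the theorem of Pippenger and Fischer [21] that $T$ steps of a multitape Turing machine can be simulated by a circuit of size $O(T\log T)$. □

To apply this to IPMs, we call an iterative method *parallelizable* if, on normalized problems of order $n$, its initialization, a single iteration and its final output are each computed by circuits of depth $n^{o(1)}$. The state passed between iterations is arbitrary. Random bits are allowed, with overall success probability at least $\frac23$.

This definition is meant to cover the usual work of an iteration. For instance, matrix products and the solution of linear systems with polynomially many digits have polylogarithmic depth [5]. The definition also allows polynomially many directions and step sizes to be tried side by side.

**Corollary 4.2** *Unless (DR) holds, there are no constants $c>0$ and $r$ for which a parallelizable method reaches duality gap $\varepsilon$ on all normalized problems within*

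$$O\Big(n^{1/2-c}\log^r\frac n\varepsilon\Big)$$

*iterations. In particular, no parallelizable method can always halve the barrier parameter and recenter in $O(n^{1/2-c})$ inner iterations. For methods of polynomial size, it suffices to assume that (DR) cannot be achieved with circuits of polynomial size.*

**Proof:** Take $\varepsilon=1$ and compose the circuits of the iterations. The resulting circuit has depth $n^{1/2-c+o(1)}$. If the method is randomized, take the median of polynomially many independent runs. There are only $2^{n^{O(1)}}$ normalized problems of order $n$, so some fixed choice of the random bits is correct on all of them. Theorem 4.1 now applies with a smaller positive $c$. The statement on recentering follows because $O(\log n)$ updates suffice. □

## 5 Concluding Remarks

We have shown that $O(\log n)$ large updates for an SDO problem of order $n$ can perform $n^{1/2-o(1)}$ steps of an arbitrary Boolean circuit. Together with [15], this answers the question of [18] for SDO at the level of the exponent. Large update methods can match the best known bound. Parallelizable ones cannot beat it by a power of $n$, unless all circuits admit a polynomial reduction of depth.

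It matters that the simulated circuit may have large memory. A computation with $w$ bits of memory and $t$ steps has depth $O(w\log t)$ if the size is unrestricted. Computations with small memory could therefore give no evidence against solvers with arbitrarily many processors.

Several questions remain. The first concerns linear optimization. Our proof uses semidefiniteness twice: a fingerprint with about $t$ terms per entry has squared error about $1/t$, and the squares of successive errors add. Can every circuit with $t$ nodes be evaluated by a normalized linear problem with $t^{2+o(1)}$ variables?

The second question concerns the remaining factors of the bound. We work with $\varepsilon=1$ and lose a factor $n^{o(1)}$, so we prove nothing about the factor $\log\frac1\varepsilon$ or about subpolynomial improvements. Nor do we exclude methods that save Newton systems by doing long sequential computations between them.

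The third question concerns the hypothesis. Our lower bound is conditional, and an unconditional one would separate P from NC. It would be interesting to extend Theorem 4.1 from circuits and Turing machines to random-access machines, as in [7], and to decide whether its converse holds.
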